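\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Simulating an $n$-sided die with one coin takes $(2+o(1))\log_2 n$ flips for almost all $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We prove that a single coin, whatever its bias, needs at least $\log_2(nr)-\log_2\log_2 n-11$ flips in the worst case to simulate a fair $n$-sided die exactly, where $r$ is the product of the distinct primes dividing $n$. A suitable coin attains this bound up to an additive $O(\log\log n)$ for almost all $n$ and for all cubefree $n$, and up to a factor $1+o(1)$ for all powers of squarefree integers. In particular, the optimal number of flips is $2\log_2 n+O(\log\log n)$ for almost all $n$. It is asymptotic to $\log_2 n$ if and only if $r=n^{o(1)}$.
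\end{abstract}

A \emph{$p$-coin} shows heads with probability $p$ and tails with probability $q=1-p$. We say that $L$ flips of this coin \emph{simulate a fair $n$-sided die} if their $2^L$ outcomes can be partitioned into $n$ classes, called \emph{sides}, of probability $1/n$ each. This covers algorithms that sometimes stop early, since extra flips can be ignored. For $n\geqslant 2$, let $L(n)$ be the least $L$ for which some real $p\in(0,1)$ admits such a partition. Throughout, $r$ is the product of the distinct primes dividing $n$, $\log$ is the binary logarithm, implied constants are absolute, and ``almost all'' means all outside a set of density zero.

Feldman et al.~\cite{FINNRS} proved that $O(\log n)$ flips of two rational coins, or of one irrational coin, are enough for any die. Viglietta~\cite{Vig} gave a short construction with a fair coin and a $(1/n)$-coin. Simulations with one coin are also studied in~\cite{SV,Ueh}, and with several coins in~\cite{GV,Ito}. The known method for one coin (see~\cite{FINNRS,SV}) deals the outcomes with $i$ heads evenly to $n-1$ sides, for each $i$, gives the remainders to the last side, and finds $p$ by continuity. It works when $2^L\geqslant (L+1)n^2$, so that
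$$\log n\leqslant L(n)\leqslant 2\log n+\log\log n+O(1).$$
We know of no earlier lower bound with a leading constant greater than $1$. Theorem~\ref{t:lower} below shows that the constant $2$ is the right one for almost all $n$, and for all primes. Theorem~\ref{t:upper} gives a new simulation, which is faster when $r$ is much smaller than $n$. The two are compared in Theorem~\ref{t:main}.

The lower bound comes from estimating the size of the minimal polynomial of $p$ in two ways. For $0<t\leqslant 1$ and a non-zero polynomial $S(x)=\alpha\prod_\beta(x-\beta)$, define the following variant of the Mahler measure:
$$\mu_t(S)=|\alpha|\prod_\beta\max\{|\beta|,\,t|1-\beta|\}.$$
Clearly $\mu_t$ is multiplicative, $\mu_t(x)=t$, and $\mu_t(S)\geqslant|S(0)|$. On the circle $|z|=t$, Jensen's formula shows that the mean of $\log|1+z|$ is $0$, and that the mean of $\log|S(z/(1+z))|$ is $\log\mu_t(S)$. Hence
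\begin{equation}\label{e:norm}
\mu_t\Big(\sum_{i=0}^L a_ix^i(1-x)^{L-i}\Big)\leqslant\sum_{i=0}^L|a_i|t^i.
\end{equation}
The first proposition adapts the classical bound on the Mahler measure of a derivative~\cite{Mah}. Its proof is the comparison argument of Bernstein and de Bruijn.

\begin{proposition}\label{p:mahler}
Let $S(x)=1+cx^k+(\text{higher terms})$ have degree at most $L$, where $k\geqslant 1$ and $c\neq 0$. Then $\mu_t(S)\geqslant k|c|t^k/(2L)$ for all $0<t\leqslant 1$.
\end{proposition}
\begin{proof}
By continuity we may assume $t<1$. Then $\Delta=\{x\in\mathbb C:|x|\leqslant t|1-x|\}$ is a disk, whose boundary is the image of $|z|=t$ under $z\mapsto z/(1+z)$. Let $d=\deg S$. For each root $\beta\notin\Delta$, replace the factor $x-\beta$ of $S$ by $\gamma(x-\beta')$, where $\beta'$ is the inverse of $\beta$ in the circle $\partial\Delta$, and $\gamma>1$ is such that the two factors have equal modulus on $\partial\Delta$. We obtain a polynomial $U$ of degree $d$ with all its roots in $\Delta$, such that $|S|=|U|$ on $\partial\Delta$ and $|S|\leqslant|U|$ outside $\Delta$.

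For every complex $\lambda$ with $|\lambda|>1$, the polynomial $S-\lambda U$ has degree $d$ and no roots outside $\Delta$. By the Gauss--Lucas theorem, neither $S'-\lambda U'$ nor $U'$ vanishes outside $\Delta$. Thus $|S'|\leqslant|U'|$ outside $\Delta$, and therefore on $\partial\Delta$. Moreover, $|U'(1)|\leqslant 2d|U(1)|$, because all points of $\Delta$ are at distance at least $1/2$ from $1$. As $S'=x^{k-1}(kc+\cdots)$, we conclude that
$$k|c|t^k\leqslant t\mu_t(S')\leqslant t\mu_t(U')=t^d|U'(1)|\leqslant 2d\,t^d|U(1)|=2d\,\mu_t(U)=2d\,\mu_t(S).\qedhere$$
\end{proof}

In the next three lemmas we fix a simulation of a fair $n$-sided die by $L$ flips of a $p$-coin, where
$$n\geqslant 32,\qquad L\leqslant 2\log n,\qquad p\leqslant 1/2.$$
Let side $j$ contain $a_{j,i}$ outcomes with $i$ heads, and let
$$f_j(x)=\sum_{i=0}^L a_{j,i}\,x^i(1-x)^{L-i},$$
so that $f_j(p)=1/n$. We put the all-tails outcome in side $1$, so that $f_1(0)=1$ and $f_2(0)=0$. The integer polynomial $1-nf_2$ vanishes at $p$ and has constant term $1$. By Gauss's lemma, the minimal polynomial of $p$ over $\mathbb Z$ can be written as
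$$P(x)=1+cx^k+(\text{higher terms}),\qquad c\neq 0,\quad 1\leqslant k\leqslant\deg P\leqslant L.$$
Every root $\beta$ of $P$ satisfies $f_j(\beta)=1/n$ for all $j$. Also, $(-1)^kc$ is the sum of all the products of $k$ of the numbers $1/\beta$.

Call a side \emph{typical} if it has at most $8\cdot 2^L/n$ outcomes, each with at least $L/20$ heads. Fewer than $n/8$ sides violate the first condition. The binary entropy of $1/20$ is less than $0.3$, so at most $2^{0.3L}\leqslant n^{0.6}\leqslant n/4$ outcomes have fewer than $L/20$ heads. Hence more than half of the sides are typical.

\begin{lemma}\label{l:div}
If a prime power $\ell^e$ divides $n$, then $\ell^{\lceil ek/L\rceil}$ divides $c$. In particular, $|c|\geqslant r$.
\end{lemma}
\begin{proof}
Let $e\geqslant 1$, let $v$ extend the $\ell$-adic valuation to the algebraic numbers, and let $\beta$ be a root of $P$. Since $f_2$ has integer coefficients and degree at most $L$, we have
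$$-e\geqslant v(1/n)=v(f_2(\beta))\geqslant L\min\{0,v(\beta)\}.$$
So $v(1/\beta)\geqslant e/L$ for every root $\beta$, and $v(c)\geqslant ek/L$.
\end{proof}

\begin{lemma}\label{l:size}
We have $n|c|\leqslant 720\cdot(L/k)\cdot 2^L$.
\end{lemma}
\begin{proof}
Suppose first that $k\leqslant\lceil pL\rceil$, and let $t=p/q\leqslant 1$. The all-tails outcome has probability $q^L\leqslant 1/n\leqslant 2^{-L/2}$, so $t\geqslant\sqrt2-1>1/3$. The polynomial $f_1-f_2$ vanishes at $p$ and has constant term $1$, hence $f_1-f_2=PQ$ with $\mu_t(Q)\geqslant Q(0)=1$. By Proposition~\ref{p:mahler} and~\eqref{e:norm},
$$\frac{k|c|t^k}{2L}\leqslant\mu_t(P)\leqslant\mu_t(f_1-f_2)\leqslant\sum_{i=0}^L(a_{1,i}+a_{2,i})t^i=\frac{2}{nq^L}.$$
Since $t^kq^L\geqslant t^{pL+1}q^L=t(p^pq^q)^L\geqslant 2^{-L}/3$, we get $n|c|\leqslant 12\cdot(L/k)\cdot2^L$.

Suppose now that $k>\lceil pL\rceil$. The median of a binomial distribution lies between the floor and the ceiling of its mean~\cite{KB}, so the outcomes with fewer than $k$ heads have total probability at least $1/2$. They must therefore meet at least $n/2$ sides, including a typical side $j$. Let $k'$ be the least number of heads in an outcome of this side. Then $L/20\leqslant k'<k$, and
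$$1-nf_j=1-na_{j,k'}\,x^{k'}+(\text{higher terms}).$$
Write $1-nf_j=PQ$. Because $k'<k$, the polynomial $Q$ also begins with $1-na_{j,k'}\,x^{k'}$. We apply Proposition~\ref{p:mahler} with $t=1$ to both factors, and then~\eqref{e:norm}:
$$\frac{k|c|}{2L}\cdot\frac n{40}\leqslant\mu_1(P)\mu_1(Q)=\mu_1(1-nf_j)\leqslant\sum_{i=0}^L\left|\binom Li-na_{j,i}\right|\leqslant 9\cdot 2^L.\qedhere$$
\end{proof}

\begin{lemma}\label{l:order}
If $r\geqslant\sqrt n$, then $L/k\leqslant 2^{16}$.
\end{lemma}
\begin{proof}
Let $j$ be a typical side. If $\beta$ is a root of $P$ with $|\beta|\leqslant 1$, then
$$2^{-L}\leqslant 1/n=|f_j(\beta)|\leqslant 2^L\cdot|\beta|^{L/20}\cdot 2^L.$$
So all the roots of $P$ have modulus at least $2^{-60}$. With $\kappa=L/k$, this gives $r\leqslant|c|\leqslant\binom Lk2^{60k}\leqslant(2^{62}\kappa)^k$. Therefore
$$\frac{\log n}2\leqslant\log r\leqslant k(62+\log\kappa)\leqslant 64k\sqrt\kappa=\frac{64L}{\sqrt\kappa}\leqslant\frac{128\log n}{\sqrt\kappa}.\qedhere$$
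\end{proof}

\begin{theorem}\label{t:lower}
For every $n\geqslant 2$, we have $L(n)\geqslant\log(nr)-\log\log n-11$. If $r\geqslant\sqrt n$, then $L(n)\geqslant\log(nr)-26$.
\end{theorem}
\begin{proof}
Let $L=L(n)$. Both claims are immediate if $L>2\log n$, and they follow from $L\geqslant\log n$ if $n<32$. Otherwise we exchange heads and tails, if necessary, to have $p\leqslant 1/2$. Lemmas~\ref{l:div} and~\ref{l:size} then give $nr\leqslant 2^{10}\cdot(L/k)\cdot2^L$. We always have $L/k\leqslant 2\log n$, and if $r\geqslant\sqrt n$ we use Lemma~\ref{l:order} instead.
\end{proof}

We turn to the upper bound, for which we use Laurent polynomials in $z$. We denote by $F[i]$ the coefficient of $z^i$ in $F$, and inequalities between Laurent polynomials are meant coefficient by coefficient. Let $y=z+2+z^{-1}$, so that $y^N[i]=\binom{2N}{N+i}$ counts the outcomes of $2N$ flips with $N+i$ heads. A simulation is then a way of writing $y^N$ as a sum of $n$ Laurent polynomials that have non-negative integer coefficients and agree at $z=p/q$.

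We will choose $p$ so that $y^D-M$ vanishes at $p/q$, for suitable integers $D$ and $M$, and we will round $y^N/n$ by adding multiples of $y^D-M$. The difficulty is that $y^N[i]/n$ is tiny for large $|i|$, where careless rounding would create negative coefficients. To move all deficits toward $i=0$, we use the multipliers $v_j$ defined, for $N\geqslant 2$ and $0\leqslant j<N$, by
$$u_j=\sum_{|i|\leqslant j}\binom{j+2-|i|}2z^i,\qquad v_j=u_j+N^3.$$
The coefficients of $u_j$ are at most $N^2$, and those of $v_j$ are at most $2N^3$.

\begin{proposition}\label{p:positive}
If $1\leqslant D\leqslant N$ and $0\leqslant M-4^D\leqslant 4^{D-1}/N^2$, then $\big((y^D-M)v_j\big)[i]\geqslant 0$ for all $i\neq 0$ and $0\leqslant j<N$.
\end{proposition}
\begin{proof}
We have $y^D-4^D=(y-4)A$, where $A=\sum_{\nu=1}^D4^{\nu-1}y^{D-\nu}$. Multiplication by $y-4$ takes second differences of the coefficients, so $(y-4)u_j=I-(2j+3)$, where $I=\sum_{|i|\leqslant j+1}z^i$. Hence
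$$(y^D-M)v_j+N^3M=\big(AI-(M-4^D)u_j\big)+\big(N^3y^D-(2j+3)A\big).$$
The first bracket is non-negative, because $AI\geqslant 4^{D-1}I$ and $u_j\leqslant N^2I$. For $1\leqslant\nu\leqslant D$ we have $y^D\geqslant\binom{2\nu}\nu y^{D-\nu}\geqslant\frac{4^\nu}{2\nu}y^{D-\nu}$, and so $A\leqslant\frac{D(D+1)}4y^D$. Since $(2N+1)N(N+1)/4\leqslant N^3$, the second bracket is non-negative, too.
\end{proof}

\begin{proposition}\label{p:split}
Let $K=\lceil 2\sqrt{N\ln N}\,\rceil$, and let $h$ be a linear combination of $1,y,\dots,y^{N-1}$ with non-negative integer coefficients. Then
$$h=w+\sum_{2K\leqslant j<N}\lambda_jv_j,$$
where all the $\lambda_j$ and all the $w[i]$ are non-negative integers, and $w[i]=0$ for $|i|\geqslant 2K$.
\end{proposition}
\begin{proof}
For $j\geqslant 0$, let $\lambda_j=h[j]-3h[j+1]+3h[j+2]-h[j+3]$. Summing three times, and using $h[-i]=h[i]$, we obtain $h=\sum_{0\leqslant j<N}\lambda_ju_j$. In the special case $h=y^\nu$, we have $\lambda_j=0$ for $j>\nu$, and
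$$\lambda_j=\frac{(2\nu)!\,(2j+3)}{(\nu+j+3)!\,(\nu-j)!}\,\big((2j+3)^2-6\nu-7\big)\qquad\text{for }j\leqslant\nu.$$
By linearity, $\lambda_j\geqslant 0$ for all $j\geqslant K$ in the general case.

For $0\leqslant i\leqslant\nu<N$, the ratio of $y^\nu[i+1]$ to $y^\nu[i]$ is $\frac{\nu-i}{\nu+i+1}\leqslant 1-\frac iN$. Therefore $h[i+1]\leqslant\exp(-i/N)\,h[i]$ for all $i\geqslant 0$, and
\begin{equation}\label{e:tail}
\sum_{j\geqslant 2K}\lambda_j\leqslant h[2K]\leqslant\exp(-K^2/N)\,h[K]\leqslant h[K]/N^4.
\end{equation}
Let $w=h-\sum_{2K\leqslant j<N}\lambda_jv_j$. For $|i|\geqslant K$, the coefficient $w[i]$ is the sum of the terms $\lambda_ju_j[i]$ with $|i|\leqslant j<\min\{2K,N\}$. This sum is non-negative, and it is empty if $|i|\geqslant 2K$. For $|i|<K$, inequality~\eqref{e:tail} gives $w[i]\geqslant h[K]-2N^3\cdot h[K]/N^4\geqslant 0$.
\end{proof}

\begin{lemma}\label{l:coin}
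There is a constant $N_0$ with the following property. Let $m,s,D,N$ be positive integers such that $n$ divides $m^s$, and
$$N\geqslant N_0,\qquad sD\leqslant N,\qquad 4^{D-1}\geqslant mN^2,\qquad 4^{N-D}\geqslant nN^{23}.$$
Let $M=m\lceil 4^D/m\rceil$, and let $p(1-p)=M^{-1/D}$. Then $2N$ flips of a $p$-coin simulate a fair $n$-sided die.
\end{lemma}
\begin{proof}
Such a $p\in(0,1)$ exists because $M\geqslant 4^D$, and Proposition~\ref{p:positive} applies because $M-4^D<m$. With $b=N-sD$, we have
$$y^N=M^sy^b+(y^D-M)h,\qquad\text{where }h=\sum_{\nu=0}^{s-1}M^{s-1-\nu}y^{b+\nu D}.$$
Decompose $h$ as in Proposition~\ref{p:split}. Split each $\lambda_j$ into $n$ non-negative integers $\lambda_{j,1},\dots,\lambda_{j,n}$ that differ from one another by at most $1$, and likewise split each $w[i]$ into $w_1[i],\dots,w_n[i]$. For $1\leqslant a\leqslant n$, let
$$h_a=w_a+\sum_{2K\leqslant j<N}\lambda_{j,a}v_j,\qquad F_a=\frac{M^s}n\,y^b+(y^D-M)h_a.$$
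Since $n$ divides $M^s$, the $F_a$ have integer coefficients. Their sum is $y^N$, and
\begin{equation}\label{e:round}
F_a=y^N/n+(y^D-M)(h_a-h/n).
\end{equation}

We claim that $F_a\geqslant 0$. If $|i|\geqslant 2K$, then $w_a[i]=0$, so $\big((y^D-M)w_a\big)[i]=(y^Dw_a)[i]\geqslant 0$. Together with Proposition~\ref{p:positive}, this gives $F_a[i]\geqslant 0$. If $|i|<2K$ and $N_0$ is large enough, then
$$y^N[i]\geqslant\binom{2N}{N+2K}\geqslant\binom{2N}N\Big(1-\frac{2K}N\Big)^{2K}\geqslant\frac{4^N}{N^{18}},$$
because $\binom{2N}N\geqslant 4^N/(2N)$ and $(1-2K/N)^{2K}=N^{-16+o(1)}$. The coefficients of $h_a-h/n$ have absolute value at most $1+N\cdot 2N^3\leqslant 3N^4$. The absolute values of the coefficients of $y^D-M$ add up to at most $3\cdot 4^D$. So~\eqref{e:round} yields
$$F_a[i]\geqslant\frac{4^N}{nN^{18}}-9N^4\cdot 4^D\geqslant(N^5-9N^4)\cdot4^D\geqslant 0,$$
which proves the claim.

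We can now give $F_a[i]$ of the outcomes with $N+i$ heads to side $a$. This side has probability $(pq)^NF_a(p/q)$. At $z=p/q$ we have $y=1/(pq)$ and $y^D=M$, so this probability is $1/n$ by~\eqref{e:round}.
\end{proof}

\begin{theorem}\label{t:upper}
Let $m$ and $s$ be positive integers, let $n\geqslant 2$ divide $m^s$, and let $\Lambda=\max\{\log(nm),\,s\log m\}$. Then $L(n)\leqslant\Lambda+O(s\log\Lambda)$.
\end{theorem}
\begin{proof}
Since $n\leqslant 2^\Lambda$ and $L(n)$ is always finite, we may assume that $\Lambda$ is large. Let
$$D=\left\lceil\tfrac12\log m+3\log\Lambda\right\rceil,\qquad N=\max\left\{sD,\ D+\left\lceil\tfrac12\log n+23\log\Lambda\right\rceil\right\}.$$
Then $\Lambda\leqslant 2N\leqslant\Lambda+O(s\log\Lambda)$. As $s\leqslant\Lambda$, we have $N_0\leqslant N\leqslant\Lambda^2$. Hence $4^{D-1}\geqslant m\Lambda^6/4\geqslant mN^2$ and $4^{N-D}\geqslant n\Lambda^{46}\geqslant nN^{23}$, and Lemma~\ref{l:coin} applies.
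\end{proof}

\begin{theorem}\label{t:main}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] For almost all $n$, $L(n)=2\log n+O(\log\log n)$.
\item[(b)] For every cubefree $n$, $\log(nr)-26\leqslant L(n)\leqslant\log(nr)+O(\log\log n)$.
\item[(c)] For every power $n$ of a squarefree integer,
$$L(n)=\log(nr)+O\big(\sqrt{\log n\cdot\log\log n}\,\big).$$
\item[(d)] Along any sequence of values of $n$, the ratio $L(n)/\log n$ tends to $1$ if and only if $r=n^{o(1)}$, and it tends to $2$ if and only if $r=n^{1-o(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
All the lower bounds come from Theorem~\ref{t:lower}, and the upper bounds come from Theorem~\ref{t:upper} with the following choices of $m$ and $s$.

(a) Take $m=n$ and $s=1$. For the lower bound, note that the largest square dividing $n$ is at least $n/r$. So the integers with $n/r>T$ have upper density at most $\sum_{a>\sqrt T}a^{-2}$, which tends to $0$ as $T$ grows. Thus $r\geqslant n/\log n$ for almost all $n$.

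(b) Here $n$ divides $r^2$, so $r\geqslant\sqrt n$. Take $m=r$ and $s=2$, which gives $\Lambda=\log(nr)$.

(c) Here $n$ is a power of $r$. Let $X=\sqrt{\log n\cdot\log\log n}$, let $m$ be the least power of $r$ with $\log m\geqslant X$, and let $s=\lceil\log n/\log m\rceil$. Then $\Lambda=\log(nm)\leqslant\log(nr)+X$ and $s\log\Lambda=O(X)$.

(d) Let $r=n^\rho$, and let $n=\prod\ell^{e_\ell}$ be the prime factorization of $n$. For a fixed $s$, take $m=\prod\ell^{\lceil e_\ell/s\rceil}$, so that $m\leqslant n$ and $m^s\leqslant nr^{s-1}$. Then $\Lambda\leqslant(1+1/s+s\rho)\log n$. If $s=2$, we also have $\Lambda=\log(nm)\leqslant\frac{3+\rho}2\log n$. Hence, for every fixed $s$,
$$1+\rho-o(1)\leqslant\frac{L(n)}{\log n}\leqslant\min\left\{1+\frac1s+s\rho,\ \frac{3+\rho}2\right\}+o(1),$$
and both equivalences follow.
\end{proof}

The formula $L(n)\sim\log(nr)$ does not extend to all $n$. Let $n=2^e\ell$, where $e\geqslant 3$ and $\ell$ is a prime between $2^e$ and $2^{e+1}$, so that $r=2\ell\geqslant\sqrt n$. If $L(n)\leqslant 2\log n$, then Lemmas~\ref{l:div} and~\ref{l:order} give $|c|\geqslant\ell\cdot 2^{e/2^{16}}$, and Lemma~\ref{l:size} gives $L(n)\geqslant\log(nr)+e/2^{16}-27$. The last inequality also holds if $L(n)>2\log n=\log(nr)+e-1$. So $L(n)$ exceeds $\log(nr)$ by $\Omega(\log n)$ for these integers, and we leave their exact leading constant open.

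\end{document}
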